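\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cum}{\mathrm{cum}}

\begin{document}

\title{Under long memory the error distribution can be recovered for every bounded regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression with i.i.d.\ predictors and errors that form a non-Gaussian, invertible, long memory linear process. Under conditions on the error process alone, we reconstruct the empirical distribution function of the centered errors to within $n^{-1/2+o(1)}$, uniformly over bounded measurable regression functions on an arbitrary space. The filter, the memory parameter and the innovation law are unknown. For strong memory we obtain the limit theorem known for residuals in linear regression, also for the error density and all its derivatives. Long memory is essential: for every summable filter, no estimator has a polynomial rate. We also find the critical power of $\log n$ up to which the regression function may grow.
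\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
\end{equation}
where the predictors are i.i.d.\ and independent of the errors, and the errors form a linear process whose covariances decay like $k^{-\alpha}$, $0<\alpha<1$. We are interested in the distribution function $F_\ve$ and the density $f_\ve$ of the errors. The question of this paper is how much must be assumed about $m$ in order to estimate them.

If $m$ is known up to its intercept, the natural estimator is
$$
F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1_{\{\ve_i-\bar\ve\le x\}},\qquad \bar\ve=\frac1n\sum_{i=1}^n\ve_i .
$$
Centering removes the leading term in the expansions of \cite{DT,HH,Wu03}; see \cite{Kulik09,KS}. Following the first order theory of Chan and Ling \cite{CL}, Lorek and Kulik \cite{LK} found the resulting second order limit for residuals in linear regression. Up to slowly varying factors the rate is $n^{-\alpha}\vee n^{-1/2}$. They obtained the same limit for kernel residuals when $X$ is real and $m$ is smooth, and conjectured its analogue for the error density.

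All residual methods need an accurate estimator of $m$. For independent errors they require smoothness that increases with the dimension \cite{MSW,NVK}, and even the minimax rate for the error variance deteriorates when $m$ is rough; see \cite{AP}. Over the class of all bounded measurable functions, $m$ cannot be estimated uniformly at all.

We show that \emph{under long memory this does not matter}. For non-Gaussian errors satisfying the conditions of Section~\ref{sec:prelim} we construct an estimator $\hat F_n$ with
$$
\sup_x|\hat F_n(x)-F_n(x)|=O_P(n^{-1/2+\delta})\qquad\text{for every }\delta>0,
$$
uniformly over that class and over all designs (Theorem~\ref{thm:main}). For $\alpha<1/2$ it has the limit of \cite{LK}, and its derivative has the limit conjectured there for the kernel density estimator in the linear model (Corollary~\ref{cor:limit}). In contrast, if the coefficients of the error process are summable, no polynomial rate is attainable, even when they are known (Theorem~\ref{thm:lower}).

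To see where this comes from, put $W_i=m(X_i)-\Ex[m(X_i)]$, and let $w$ and $\varphi_\ve$ be the characteristic functions of $W_i$ and $\ve_i$. Suppose for a moment that we know the filter $(a_k)$ which turns the errors into their innovations $\eta_i$. For $j\ge1$, up to a constant,
$$
\sum_{k\ge0}a_kY_{i+j-k}=a_jW_i+\Big(\eta_{i+j}+\sum_{k\ne j}a_kW_{i+j-k}\Big),
$$
and the bracket is independent of $Y_i$. Hence the responses reveal both $\varphi_\ve w$ and $\varphi_\ve w'$. Moreover, under long memory $\varphi_\ve$ decays faster than exponentially, so that only frequencies of order $o(\log n)$ matter. Since $W_i$ is bounded, at such frequencies $|w|\ge n^{-o(1)}$ except near its zeros. Two difficulties remain. We must learn the infinite filter from contaminated data, and we must separate the two factors with almost no loss, although both may have real zeros.

Several ingredients have a history. Identification from $\varphi_\ve w$ and $\varphi_\ve w'$ is Kotlarski's idea for repeated measurements \cite{Kot}. See \cite{EW} for identification in the presence of zeros, and \cite{Neu} for a consistent minimum distance estimator. The rates in \cite{LV,CK} require characteristic functions without zeros and with prescribed decay. Gassiat, Le Corff and Leh\'ericy \cite{GLL} showed that dependence in a signal permits deconvolution of a completely unknown noise; their rates, and those in \cite{CGL} for general noise, are logarithmic. For known noise, a signal smoother than the noise can be recovered at a nearly parametric rate \cite{Lac}, and deconvolution of long memory linear processes was studied in \cite{Kulik08}. The use of higher order cumulants to identify a filter goes back to \cite{LR,GM}, and our filter estimator is of the Dantzig selector type \cite{CT}.

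\section{Preliminaries: errors and design}\label{sec:prelim}
We write $\varphi_U$ for the characteristic function of a random variable or a law $U$. Sequences are extended by zero outside their range, $*$ denotes convolution, $|x|_p$ is the $\ell^p$ norm, and $\nabla x_k=x_k-x_{k-1}$. Put $\beta=(1+\alpha)/2\in(1/2,1)$. Our assumptions are as follows.
\begin{itemize}
\item[(E)] $\ve_i=\sum_{k\ge0}c_k\eta_{i-k}$, where the $\eta_i$ are i.i.d.\ and centered, $c_0=1$, and $c_k\sim k^{-\beta}L(k)$ with $L$ slowly varying.
\item[(I)] Define $(a_k)$ by $\sum_k a_kz^k=1/\sum_k c_kz^k$. For every $\delta>0$,
$$
\nabla c_k=O(k^{-1-\beta+\delta}),\qquad a_k=O(k^{\beta-2+\delta}).
$$
\item[(N)] $\eta$ has a density, is not normal, and $\Ex[\exp(|\eta|^\tau)]<\infty$ for some $\tau>0$.
\item[(D)] $|\varphi_\eta(u)|=\exp(-\sigma^2u^2/2-g(u))$, where $\sigma\ge0$, $0\le g\le\infty$, and $\int_0^xg(u)\,du=O(x^2)$ as $x\to\infty$.
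\item[(P)] The $X_i$ are i.i.d.\ elements of a measurable space, independent of $(\eta_i)$.
\end{itemize}
Condition (I) holds for all causal invertible FARIMA$(p,d,q)$ filters with $d=1-\beta$. Condition (D) allows zeros of $\varphi_\eta$. It holds for Laplace and logistic innovations. It also holds for every $\eta$ bounded on one side, since then $\int|\log|\varphi_\eta(u)||(1+u^2)^{-1}du<\infty$. It is preserved by adding an independent normal variable.

Let $\mathcal M(B)$ be the class of all designs satisfying (P) and all measurable $m$ with $\sup m-\inf m\le B$. Given a sequence $B_n$, we write $U_n\prec u_n$ if
$$
\sup_{\mathcal M(B_n)}P(|U_n|>n^\delta u_n)\to0\qquad\text{for every }\delta>0 .
$$
The law of the error process is fixed.

As in \cite{LK}, let
$$
\ve_{n,1}=\sum_{i=1}^n\ve_i,\qquad 
\ve_{n,2}=\sum_{i=1}^n\sum_{0\le k<l}c_kc_l\eta_{i-k}\eta_{i-l},\qquad
\sigma_{n,j}^2=\Var(\ve_{n,j}).
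$$
By (E), for every $\delta>0$,
\begin{equation}\label{eq:cov}
\gamma_l:=\sum_k|c_kc_{k+l}|=O((1+|l|)^{-\alpha+\delta}),
\end{equation}
and hence $\bar\ve\prec n^{-\alpha/2}$ and $\ve_{n,2}/n\prec n^{-\alpha}+n^{-1/2}$. If $\alpha<1/2$, then $\sigma_{n,2}$ is of order $n^{1-\alpha}L^2(n)$ and
\begin{equation}\label{eq:Z}
(\ve_{n,1}/\sigma_{n,1},\ \ve_{n,2}/\sigma_{n,2})\stackrel{d}{\to}(Z_1,Z_2),
\end{equation}
where $Z_1$ is standard normal and $Z_2$ is a Rosenblatt variable; see \cite{HH} and \cite[Section 2]{LK}. In this case
$$
\lambda:=\lim_{n\to\infty}\frac{\sigma_{n,1}^2}{n\sigma_{n,2}}=\frac{2\sqrt{(1-2\alpha)(2-2\alpha)}}{(1-\alpha)(2-\alpha)}.
$$

\section{Results}
\subsection{The estimator}
The construction uses only $Y_1,\ldots,Y_n$ and the bound $B=B_n\ge1$. For large $n$ set
$$
K=\lfloor\sqrt n\rfloor,\quad r=\lfloor\log\log n\rfloor,\quad T=\frac{\log n}{B(\log\log n)^3},\quad I=\{i:2K<i\le n-4K\},
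$$
and let $\|H\|_T=\int_{-T}^T|H(u)|\,du$.

\medskip\noindent\emph{Step 1: the filter.}
Let $\mathcal S_n$ consist of the integer vectors $s=(s_1,\ldots,s_p)$ with $2\le p\le r$, $\min s=0$ and $2\le\max s\le r$. For $-K\le l\le4K$, let $\hat\Gamma_s(l)$ be the joint cumulant of the empirical distribution of
$$
(Y_{i+l},\nabla Y_{i+s_1},\ldots,\nabla Y_{i+s_p}),\qquad i\in I.
$$
Let $\hat a$ minimize, over $x=(1,x_1,\ldots,x_K)$,
\begin{equation}\label{eq:LP}
\max_{s\in\mathcal S_n}\ \max_{1\le j\le4K}|(x*\hat\Gamma_s)(j)|+n^{-1/2}|x|_1 .
\end{equation}

\noindent\emph{Step 2: two transforms.}
Put $b=\nabla\hat a=(b_0,\ldots,b_{K+1})$, and let $\hat\jmath$ maximize $|b_j|$ over $2\le j\le r$. Define
$$
\Phi_0(u)=\frac1n\sum_{i=1}^ne^{\ii u(Y_i-\bar Y)},\qquad
\Phi_1(u)=\frac{\ii}{nb_{\hat\jmath}}\sum_{i\in I}(b*Y)_{i+\hat\jmath}\,e^{\ii u(Y_i-\bar Y)},
$$
with $\Phi_1=0$ if $b_{\hat\jmath}=0$.

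\medskip\noindent\emph{Step 3: factorization.}
Let $A_n=B+\max_i|Y_i-\bar Y|$. Choose probability measures $\mu$ on $[-A_n,A_n]$ and $\nu$ on $[-B,B]$ that minimize, to within $1/n$,
\begin{equation}\label{eq:MD}
\|\Phi_0-\varphi_\mu\varphi_\nu\|_T+\|\Phi_1-\varphi_\mu\varphi_\nu'\|_T .
\end{equation}
All choices are made measurably. Fix a smooth even function $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and set
\begin{equation}\label{eq:est}
\hat f_n(x)=\frac1{2\pi}\int e^{-\ii ux}\chi(u/T)\varphi_\mu(u)\,du,\qquad \hat F_n(x)=\int_{-\infty}^x\hat f_n(y)\,dy .
\end{equation}

\subsection{Long memory: reconstruction and limit theorems}
\begin{thm}\label{thm:main}
Assume {\rm(E), (I), (N), (D)} and {\rm(P)}. Let $1\le B_n=O((\log n)^\kappa)$, where $0\le\kappa<1-\beta$. Then
$$
\|\hat F_n-F_n\|_\infty\prec n^{-1/2}.
$$
Without {\rm(D)}, the same holds with the rate $n^{-(1-\beta-\kappa)/(2-2\kappa)}$.
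\end{thm}

The next result is a second order expansion for $\hat F_n$ and all its derivatives.

\begin{thm}\label{thm:exp}
Under all the assumptions of Theorem~\ref{thm:main}, for every integer $j\ge0$,
$$
\Big\|n\big(\hat F_n^{(j)}-F_\ve^{(j)}\big)-f_\ve^{(j+1)}\Big(\ve_{n,2}-\frac12n\bar\ve^2\Big)\Big\|_\infty\prec n^{1/2}+n^{1-3\alpha/2}.
$$
\end{thm}

\begin{cor}\label{cor:limit}
Under the same assumptions the following holds for every $j\ge0$.
\begin{itemize}
\item[{\rm(a)}] If $\alpha<1/2$, then along any sequence of designs and regression functions in $\mathcal M(B_n)$,
$$
\frac n{\sigma_{n,2}}\big(\hat F_n^{(j)}-F_\ve^{(j)}\big)\Rightarrow f_\ve^{(j+1)}\Big(Z_2-\frac\lambda2Z_1^2\Big)
$$
weakly with respect to the uniform norm.
\item[{\rm(b)}] If $\alpha\ge1/2$, then $\|\hat F_n^{(j)}-F_\ve^{(j)}\|_\infty\prec n^{-1/2}$.
\end{itemize}
\end{cor}
\begin{proof}
For $\alpha<1/2$ the remainder in Theorem~\ref{thm:exp} is $o_P(\sigma_{n,2})$, and (\ref{eq:Z}) applies. For $\alpha\ge1/2$ use the bounds that follow (\ref{eq:cov}).
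\end{proof}

\begin{rem}
For $j=0$, part (a) gives the limit found in \cite[Sections 3.3 and 3.5]{LK}, where the constant $\lambda$ is suppressed. A Kolmogorov--Smirnov statistic based on $\hat F_n$ therefore has the same limit law as in linear regression. For $j=1$ we get the limit conjectured in \cite[Section 3.6]{LK}, for a different estimator and without a model for $m$. The choice $B_n=\log\log n$ covers every fixed bounded $m$ and every $\alpha$ at once.
\end{rem}

\begin{rem}
We assume more about the filter and the moments of $\eta$ than \cite{LK}, but no differentiability of the innovation density. For $\alpha\ge1/2$ we lose a factor $n^{o(1)}$ and do not obtain a limit law. The results are asymptotic, and we make no claim about performance in small samples.
\end{rem}

\subsection{Short memory and large regression functions}
In the next theorem the estimators may use the predictors and the true coefficients $c_k$.

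\begin{thm}\label{thm:lower}
Let $\ve_i=\sum_{k\ge0}c_k\eta_{i-k}$ with $c_0=1$, and assume {\rm(P)} with $X_i$ uniform on $[0,1]$. Suppose that either
\begin{itemize}
\item[{\rm(a)}] $\sum_k|c_k|<\infty$ and $B_n=B>0$; or
\item[{\rm(b)}] $(c_k)$ is as in {\rm(E)} and $B_n=(\log n)^\kappa$ with $\kappa>1-\beta$.
\end{itemize}
Then for every sequence of estimators $F_n^*$ based on $(X_i,Y_i)_{i\le n}$ there is a centered innovation law satisfying {\rm(N)} and {\rm(D)} such that, for all $\delta>0$,
$$
\limsup_{n\to\infty}\ \sup_{|m|\le B_n/2}P\big(\|F_n^*-F_\ve\|_\infty>n^{-\delta}\big)\ge\frac12 .
$$
\end{thm}

Thus the exponent $1-\beta$ in Theorem~\ref{thm:main} is sharp. For bounded $m$ the attainable rate jumps at the boundary of long memory. It is $n^{-1/2+o(1)}$ for FARIMA errors with small $d>0$, and it is slower than every power of $n$ for ARMA errors.

\begin{rem}
Gaussian errors are excluded for a reason. The proof of Theorem~\ref{thm:lower} shows that a bounded $m$ can imitate Gaussian white noise with variance of order $1/\log n$. Adding such noise to a Gaussian error sequence gives another Gaussian sequence with the same covariances at all nonzero lags. Over a class containing both, no uniform rate faster than $1/\log n$ is possible.
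\end{rem}

\section{Technical details}
Constants $C,c>0$ and deterministic factors $n^{o(1)}$ are uniform over $\mathcal M(B_n)$. They may depend on the error process and on fixed auxiliary exponents. ``With high probability'' means with probability tending to one uniformly over $\mathcal M(B_n)$. The estimator is invariant under shifts of $Y$, so we may take $Y_i=W_i+\ve_i$, with $\Ex[W_i]=0$ and $|W_i|\le B$. Put $d_k=\nabla c_k$. Then $|c_k|\le C(1+k)^{-1/2}$ and $|d_k|\le C(1+k)^{-3/2}$.

Let $U$ be a function of the independent pairs $(\eta_k,X_k)$, and let $U^{(k)}$ be obtained by replacing the $k$th pair with an independent copy $(\eta_k',X_k')$. Burkholder's and Minkowski's inequalities give (cf.\ \cite{Wu05})
\begin{equation}\label{eq:coupling}
\|U-\Ex U\|_q^2\le C_q\sum_k\|U-U^{(k)}\|_q^2,\qquad q\ge2 .
\end{equation}
By (N) and Burkholder's inequality, $\|\eta\|_q+\|\ve_i\|_q\le Cq^C$ for all $q\ge2$. Taking $q=\log n$ shows that, with high probability,
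\begin{equation}\label{eq:An}
A_n\le(\log n)^C .
\end{equation}

\subsection{Filter part}
Let $s=(s_1,\ldots,s_p)$ satisfy $\min s=0$ and $\max s\ge2$. No $W_i$ occurs in all of $\nabla Y_{s_1},\ldots,\nabla Y_{s_p}$. Hence the regression function drops out of the cumulant
\begin{equation}\label{eq:Gamma}
\Gamma_s(l):=\cum(Y_l,\nabla Y_{s_1},\ldots,\nabla Y_{s_p})=\varkappa_{p+1}\sum_{k\ge0}c_{l+k}D_s(k).
\end{equation}
Here $D_s(k)=\prod_{j=1}^pd_{k+s_j}$, and $\varkappa_{p+1}$ is the cumulant of $\eta$ of order $p+1$.

\begin{lem}\label{lem:cum}
$\max_{s\in\mathcal S_n}\max_{-K\le l\le4K}|\hat\Gamma_s(l)-\Gamma_s(l)|\prec n^{-1/2}$.
\end{lem}
\begin{proof}
Fix $q\ge2$. Let $M_i$ be the product of a subfamily of $\nabla Y_{i+s_1},\ldots,\nabla Y_{i+s_p}$, and let $M_i^*=M_i-\Ex M_i$. H\"older's inequality gives $\|M_i-M_i^{(k)}\|_{2q}\le\theta_{i-k}$ for a sequence $\theta$ such that
$$
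\|M_i\|_{2q}+|\theta|_1\le(C_qr^CB)^{r}\le\exp(C_q(\log\log n)^2).
$$
By (\ref{eq:coupling}) and Young's inequality, for deterministic weights $x_i$,
\begin{equation}\label{eq:weights}
\Big\|\sum_{i\in I}x_iM_i^*\Big\|_{2q}\le n^{o(1)}\Big(\sum_{i\in I}x_i^2\Big)^{1/2}.
\end{equation}
For $U=\sum_{i\in I}Y_{i+l}M_i^*$ we have
\begin{align*}
U-U^{(k)}={}&(\eta_k-\eta_k')\sum_{i\in I}c_{i+l-k}M_i^*+(W_k-W_k')M_{k-l}^*\mathbf 1_{\{k-l\in I\}}\\
&+\sum_{i\in I}Y_{i+l}^{(k)}(M_i-M_i^{(k)}).
\end{align*}
Applying (\ref{eq:weights}) to the first sum, we get
$$
\|U-U^{(k)}\|_q^2\le n^{o(1)}\Big[\sum_{i\in I}c_{i+l-k}^2+\mathbf 1_{\{k-l\in I\}}+\Big(\sum_{i\in I}\theta_{i-k}\Big)^2\Big].
$$
Summing over $k$ yields $\|U-\Ex U\|_q\le n^{1/2+o(1)}$.

There are $n^{1/2+o(1)}$ choices of $s$, $l$ and the subfamily, and $q$ is arbitrary. Therefore all sample means of the $M_i$, and all sample covariances of $Y_{i+l}$ with $M_i$, have errors $\prec n^{-1/2}$ simultaneously. Now center the first variable in the moment--cumulant formula. It expresses $\Gamma_s(l)$ as a polynomial of degree at most $r+1$ in the corresponding means and covariances, and $\hat\Gamma_s(l)$ as the same polynomial in their sample versions. The absolute coefficients sum to at most $(r+1)^{2r+2}$. The errors are thus multiplied by at most $\exp(C(\log\log n)^3)=n^{o(1)}$.
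\end{proof}

The next lemma shows that the cumulant equations determine the filter in a stable way. It uses the fractional singularity caused by long memory.

\begin{lem}\label{lem:bezout}
Fix $p\ge2$. There are a finite set $\mathcal S$ of vectors $s\in\mathbb Z^p$ with $\min s=0$, $\max s\ge2$, and sequences $y_s$ with $\sum_{t\ge0}(1+t)|y_s(t)|<\infty$, such that
$$
\sum_{s\in\mathcal S}(y_s*D_s)(k)=\mathbf 1_{\{k=0\}} .
$$
\end{lem}
\begin{proof}
Power series with $\sum_t(1+t)|x_t|<\infty$ form a Banach algebra whose characters are the evaluations at points of the closed unit disc. It contains $P_s(z)=\sum_kD_s(k)z^k$. It suffices to show that the $P_s$ have no common zero in the closed disc, since then they generate the unit ideal.

The functions $a(z)=\sum a_kz^k$ and $d(z)=\sum d_kz^k$ are continuous on the closed disc, and $a(z)d(z)=1-z$. We have $d(1)=0$ because $c_k\to0$, and $a(1)=0$ because $\sum c_kx^k\to\infty$ as $x\uparrow1$. From (I) and $|1-z^k|\le\min(2,k|1-z|)$,
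$$
|d(z)|\le C|1-z|^{\beta-\delta},\qquad |a(z)|\le C|1-z|^{1-\beta-\delta}.
$$
Consequently
\begin{equation}\label{eq:order}
d(z)\ne0\ \text{ for }z\ne1,\qquad |d(z)|=|1-z|^{\beta+o(1)}\ \text{ as }z\to1 .
\end{equation}

Suppose that $z$ is a common zero. For $s=(0,\ldots,0,k)$ we have $P_s(0)=d_k$, which is nonzero for some $k\ge2$. Hence $z\ne0$. For arbitrary $s\in\mathbb Z^p$ put $V(s)=\sum_{k\in\mathbb Z}z^k\prod_jd_{k+s_j}$. A shift of $k$ shows that $V(s)=0$ whenever $\max s-\min s\ge2$. For $|x_1|=\cdots=|x_{p-1}|=1$, absolute convergence gives
$$
\sum_{s_1,\ldots,s_{p-1}\in\mathbb Z}V(s_1,\ldots,s_{p-1},0)\prod_jx_j^{s_j}=d\Big(\frac z{x_1\cdots x_{p-1}}\Big)\prod_jd(x_j),
$$
and the left side has finitely many terms. Setting $x_j=-1$ for $j\ge2$, we find that $d(x)d(z'/x)$, with $z'=(-1)^pz$, is a trigonometric polynomial. By (\ref{eq:order}), its order of vanishing at $x=1$ is $\beta$ if $z'\ne1$, and $2\beta$ if $z'=1$. Neither number is an integer, a contradiction.
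\end{proof}

\begin{lem}\label{lem:filter}
Let $\hat e=\hat a*c$. Then $|\hat a|_1\prec1$ and $\max_{1\le j\le3K}|\hat e_j|\prec n^{-1/2}$. Moreover, $|b_{\hat\jmath}|$ is bounded away from zero with high probability.
\end{lem}
\begin{proof}
By (\ref{eq:Gamma}), for any finite filter $x$,
\begin{equation}\label{eq:xGamma}
(x*\Gamma_s)(j)=\varkappa_{p+1}\sum_{k\ge0}(x*c)_{j+k}D_s(k).
\end{equation}
Take $x=(a_0,\ldots,a_K)$. For $j\ge1$, splitting according to whether $j-k\le K$,
\begin{align*}
|(x*c)_j|&\le\sum_{k>K}|a_kc_{j-k}|\\
&\le\sup_{k>K}|a_k|\sum_{k\le K}|c_k|+\sup_{k>K}|c_k|\sum_{k>K}|a_k|\le K^{-1+o(1)} .
\end{align*}
Also $|\varkappa_{p+1}||D_s|_1\le n^{o(1)}$ on $\mathcal S_n$. By Lemma~\ref{lem:cum}, the criterion (\ref{eq:LP}) at this $x$ is $\prec n^{-1/2}$. Hence $|\hat a|_1\prec1$ and, by Lemma~\ref{lem:cum} again,
\begin{equation}\label{eq:small}
\max_{s\in\mathcal S_n}\max_{1\le j\le4K}|(\hat a*\Gamma_s)(j)|\prec n^{-1/2}.
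\end{equation}

The normal law is determined by its moments, so $\varkappa_{p+1}\ne0$ for some $p\ge2$. Apply Lemma~\ref{lem:bezout} with this $p$. For large $n$ we have $\mathcal S\subset\mathcal S_n$, and (\ref{eq:xGamma}) gives
$$
\varkappa_{p+1}\hat e_j=\sum_{s\in\mathcal S}\sum_{t\ge0}y_s(t)(\hat a*\Gamma_s)(j+t).
$$
For $1\le j\le3K$, the terms with $t\le K$ are controlled by (\ref{eq:small}). The others contribute at most $C|\hat a|_1/K$. This proves the bound on $\hat e$.

Finally, $\hat a=a*\hat e$ and $\hat e_0=1$, so $\hat a_j-a_j\prec n^{-1/2}$ for each fixed $j$. There is $j\ge2$ with $\nabla a_j\ne0$. Otherwise $a_k=0$ for all $k\ge1$, which contradicts $a(1)=0$. The last claim follows.
\end{proof}

\subsection{The two transforms}
Let $\psi_n(u)=n^{-1}\sum_{i=1}^ne^{\ii u\ve_i}$. Then $\varphi_n(u)=e^{-\ii u\bar\ve}\psi_n(u)$ is the characteristic function of $F_n$. We compare $\Phi_0$ and $\Phi_1$ with $\varphi_n$ rather than with $\varphi_\ve$. This removes the long memory fluctuations from the error.

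\begin{lem}\label{lem:transforms}
$\|\Phi_0-\varphi_nw\|_T+\|\Phi_1-\varphi_nw'\|_T\prec n^{-1/2}$.
\end{lem}
\begin{proof}
Write $\langle U_i\rangle=n^{-1}\sum_{i\in I}U_i$. For bounded summands, replacing $I$ by $\{1,\ldots,n\}$ costs $O(n^{-1/2})$. Also $\bar Y-\bar\ve=\bar W\prec n^{-1/2}$.

Condition on $(\eta_k)$. The mean of $\langle e^{\ii uY_i}\rangle$ is then $\langle e^{\ii u\ve_i}\rangle w(u)$. The mean of $\ii\langle W_{i+l}e^{\ii uY_i}\rangle$ is $\langle e^{\ii u\ve_i}\rangle w'(u)$ for $l=0$, and zero otherwise. Changing one $X_k$ changes these averages by at most $CB/n$. By (\ref{eq:coupling}), Minkowski's inequality and a union bound,
$$
\|\langle e^{\ii uY_i}\rangle-\psi_nw\|_T+\max_{|l|\le K+1}\|\ii\langle W_{i+l}e^{\ii uY_i}\rangle-\mathbf 1_{\{l=0\}}\psi_nw'\|_T\prec n^{-1/2}.
$$
In view of Lemma~\ref{lem:filter}, this handles $\Phi_0$ and the contribution of $b*W$ to $\Phi_1$. Since $b*c=\nabla\hat e$, it remains to prove
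\begin{equation}\label{eq:eta-part}
\Big\|\sum_{k\ge-\hat\jmath}\nabla\hat e_{k+\hat\jmath}\,V_k\Big\|_T\prec n^{-1/2},\qquad V_k(u)=\langle\eta_{i-k}e^{\ii uY_i}\rangle .
\end{equation}
Lemma~\ref{lem:filter}, the identity $\nabla\hat e=\hat a*d$ and $\hat\jmath\ge2$ give
\begin{equation}\label{eq:envelope}
\begin{gathered}
\max_{k<0}|\nabla\hat e_{k+\hat\jmath}|\prec1,\qquad
\max_{0\le k\le2K}|\nabla\hat e_{k+\hat\jmath}|\prec n^{-1/2},\\
\sup_{k>2K}k^{3/2}|\nabla\hat e_{k+\hat\jmath}|\prec1 .
\end{gathered}
\end{equation}

Let $h=\lceil(\log n)^{6/\alpha}\rceil$. Since $\Ex\|V_k\|_T\le CT$, the terms $0\le k<h$ in (\ref{eq:eta-part}) contribute $\prec n^{-1/2}$. For the other $k$ and $|u|\le T$, the number $uc_k$ is uniformly small. Define
$$
\ell_k(u)=\Ex[\eta e^{\ii uc_k\eta}]/\varphi_\eta(uc_k).
$$
Then $|\ell_k|\le C|uc_k|$, and $|\ell_{k+1}-\ell_k|\le C|ud_{k+1}|$ for $k\ge h$. Decompose
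$$
V_k=\ell_k\langle e^{\ii uY_i}\rangle+N_k,\qquad N_k=\langle U_i\rangle,\qquad U_i=(\eta_{i-k}-\ell_k)e^{\ii uY_i}.
$$
Summation by parts on $h\le k\le2K$, and (\ref{eq:envelope}) beyond that range, give
$$
\sup_{|u|\le T}\Big|\sum_{k\ge h}\nabla\hat e_{k+\hat\jmath}\,\ell_k(u)\Big|\prec n^{-1/2}+\sum_{k>2K}k^{-2}\le Cn^{-1/2}.
$$
For $k<0$ we have $\ell_k=0$.

To bound $N_k$, let $\Pi_t$ be the identity minus integration over $\eta_t$. These are commuting orthogonal projections, and $\Pi_{i-k}U_i=U_i$. Thus, for $i\ne i'$,
$$
|\Ex[U_i\overline{U_{i'}}]|\le\|\Pi_{i'-k}U_i\|_2\,\|\Pi_{i-k}U_{i'}\|_2\le Cu^2|c_{k+i-i'}\,c_{k-i+i'}|.
$$
Summing and using the Cauchy--Schwarz inequality, $\Ex|N_k(u)|^2\le C(1+u^2)/n$ uniformly in $k$. By Markov's inequality,
$$
\sum_{-r\le k<0}\|N_k\|_T+n^{-1/2}\sum_{h\le k\le2K}\|N_k\|_T+\sum_{k>2K}k^{-3/2}\|N_k\|_T\prec n^{-1/2}.
$$
Together with (\ref{eq:envelope}), this proves (\ref{eq:eta-part}).
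\end{proof}

\subsection{Decay of the empirical characteristic function}
Keep $h$ as above, and put
$$
G(u)=\prod_{0\le k<h}|\varphi_\eta(c_ku)|\ge|\varphi_\ve(u)|.
$$
Fix $\beta_1\in(\beta,1-\kappa)$ and let $T_0=(\log n)^{\beta_1}$. For large $n$ we have $T_0\le T/2$.

\begin{lem}\label{lem:G}
Let $\delta>0$ be small and $n$ large.
\begin{itemize}
\item[{\rm(a)}] There is a process $R\ge0$ with $\sup_u\Ex[R^2(u)]\le2h/n$ such that $|\varphi_n|\le G+R$ on $\mathbb R$. With high probability, $G\le2|\varphi_n|+2R$ on $[-T,T]$.
\item[{\rm(b)}] $G(u)\le1/n$ for $|u|\ge T_0$, and $|\varphi_\ve(u)|\le C\exp(-|u|^{1/\beta-\delta})$ for all $u$.
\item[{\rm(c)}] Assume {\rm(D)}. Let $\rho=2$ if $\sigma>0$, and $\rho=1/\beta$ otherwise. For $1\le t\le T$,
$$
G(t)\le C\exp(-t^{\rho-\delta}),\qquad \frac1t\int_0^t\log\frac1{G(u)}\,du\le Ct^{\rho+\delta}.
$$
\end{itemize}
\end{lem}
\begin{proof}
(a) Write $\ve_i=\ve_i'+\ve_i''$ with $\ve_i'=\sum_{k<h}c_k\eta_{i-k}$, and set
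$$
R(u)=\Big|\frac1n\sum_{i=1}^n\big(e^{\ii u\ve_i'}-\Ex[e^{\ii u\ve_i'}]\big)e^{\ii u\ve_i''}\Big| .
$$
Summands at distance at least $h$ are orthogonal, which gives the moment bound. Furthermore, $|\varphi_n|$ differs from $G\,|n^{-1}\sum_ie^{\ii u\ve_i''}|$ by at most $R$. Since $\Ex|\ve_i''|\le Ch^{-\alpha/3}\le C(\log n)^{-2}$, with high probability $Tn^{-1}\sum_i|\ve_i''|\le1/2$. Both inequalities follow.

(b) As $\eta$ has a density, $\sup_{|u|\ge1}|\varphi_\eta(u)|<1$. For large $t$, all but a bounded number of the indices $k\le t^{1/\beta-\delta/2}$ satisfy $|c_k|t\ge1$. If $t\le T$, these indices are smaller than $h$. This proves the bound on $\varphi_\ve$. Taking $t=T_0$ and using $\beta_1/\beta>1$ proves the bound on $G$.

(c) The first bound follows from the same count if $\sigma=0$, and from the factor $k=0$ if $\sigma>0$. Near zero $g(u)\le Cu^2$. Thus (D) gives $x^{-1}\int_0^xg\le Cx^p$ for all $x>0$ and $1\le p\le2$. The average in (c) is therefore at most $C\sigma^2t^2+Ct^p\sum_k|c_k|^p$. Take $p$ slightly larger than $1/\beta$.
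\end{proof}

\subsection{Analytic part}
We need two deterministic lemmas. The first is a standard inequality of Remez type. We write $|E|$ for the Lebesgue measure of a set $E$.

\begin{lem}\label{lem:remez}
Let $H$ be the Fourier transform of a complex measure on $[-A,A]$ of total variation at most $V$. For a closed set $E\subset[-t,t]$ with $|E|>0$ and an integer $J\ge1$,
$$
\sup_{z\in\mathbb C,\,|z|\le t}|H(z)|\le\Big(\frac{4et}{|E|}\Big)^J\sup_E|H|+Ve^{At}\Big(\frac{2eAt}J\Big)^J .
$$
\end{lem}
\begin{proof}
Choose, greedily from the left, $J$ points of $E$ with gaps at least $|E|/J$, and interpolate $H$ at these points. On the disc, the moduli of the Lagrange basis polynomials sum to at most
$$
\sum_{i=1}^J\frac{(2tJ/|E|)^{J-1}}{(i-1)!\,(J-i)!}\le\Big(\frac{4et}{|E|}\Big)^J.
$$
By the Hermite--Genocchi formula, the remainder is at most $(2t)^J\sup|H^{(J)}|/J!$, and $|H^{(J)}|\le VA^Je^{At}$ on the disc.
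\end{proof}

\begin{lem}\label{lem:wronski}
Let $v,w$ be characteristic functions of laws on $[-B,B]$, the second law being centered. Put $\Omega=w'v-wv'$ and $\varrho_n=\exp(-(\log\log n)^2)$.
\begin{itemize}
\item[{\rm(a)}] Each of $|v|,|w|$ is at least $n^{-o(1)}$ on $\{|z|\le3T\}$, outside a family of discs whose radii sum to at most $\varrho_n$.
\item[{\rm(b)}] For $1\le t\le T$, $\ \sup_{[-t,t]}|v-w|\le n^{o(1)}\sup_{|z|\le3t}|\Omega(z)|$.
\end{itemize}
\end{lem}
\begin{proof}
We use Cartan's minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}. If $H$ is entire, $H(0)=1$ and $0<\theta\le1$, then on $|z|\le S$, outside discs whose radii sum to at most $4\theta S$,
$$
\log|H(z)|\ge-\Big(2+\log\frac{3e}{2\theta}\Big)\log\max_{|\zeta|=2eS}|H(\zeta)| .
$$
Take $S=3T$ and $\theta=\varrho_n/(12T)$. For $H=v$ or $H=w$ the right side is at least $-CBT(\log\log n)^2=-o(\log n)$. This proves (a).

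For (b), choose $x\in(t,t+3\varrho_n)$ and $y\in(0,3\varrho_n)$ so that the boundary of the rectangle with vertices $\pm x\pm\ii y$ avoids the exceptional discs of $w$. This is possible because their diameters sum to at most $2\varrho_n$. On the segment from $0$ to $\ii y$ we have $w\ge1$, by Jensen's inequality. Integrate $(v/w)'=-\Omega/w^2$ along this segment and then along the boundary. Since $v(0)=w(0)$, on the boundary
$$
|v/w-1|\le n^{o(1)}\sup_{|z|\le3t}|\Omega(z)|.
$$
There also $|w|\le e^{By}\le2$. Apply the maximum principle to $v-w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Put $v=\varphi_\nu$ and $\Omega=w'v-wv'$. The pair consisting of $F_n$ and the law of $W_1$ is admissible in (\ref{eq:MD}). By Lemma~\ref{lem:transforms},
\begin{equation}\label{eq:fit}
\|\varphi_nw-\varphi_\mu v\|_T+\|\varphi_nw'-\varphi_\mu v'\|_T\prec n^{-1/2}.
\end{equation}
We have
$$
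\varphi_n\Omega=v(\varphi_nw'-\varphi_\mu v')-v'(\varphi_nw-\varphi_\mu v).
$$
Moreover, $\Omega$ satisfies the assumptions of Lemma~\ref{lem:remez} with $A=V=2B$. Thus Lemma~\ref{lem:G}(a) gives
$$
\Delta_n:=\|G\Omega\|_T+n^{-1/2}\prec n^{-1/2}.
$$

\noindent\emph{Recovering $w$.} We claim that
\begin{equation}\label{eq:claim}
\sup_{|t|\le T}G(t)|v(t)-w(t)|\prec n^{-1/2}.
\end{equation}
For $|t|\ge T_0$ this is Lemma~\ref{lem:G}(b). Let $1\le t\le T_0$. Fix a small $\theta>0$, put $s=t^{1-\theta}$, and choose $\delta$ so that $(1-\theta)(\rho+\delta)<\rho-\delta$. By Lemma~\ref{lem:G}(c), each of the inequalities
$$
G(u)\ge\exp(-4Cs^{\rho+\delta}),\qquad G(u)|\Omega(u)|\le4\Delta_n
$$
fails on a subset of $[0,s]$ of measure at most $s/4$. Both hold on a closed set $E$ with $|E|\ge s/2$.

Apply Lemma~\ref{lem:remez} with radius $3t$ and $J=\lceil M\log n/\log\log n\rceil$, where $M$ is a constant. Its first factor is at most $(24et^\theta)^J\le n^{M\theta+o(1)}$. Since $Bt\le C(\log n)^{\kappa+\beta_1}$, its remainder is at most $n^{-M(1-\kappa-\beta_1)+o(1)}$. With $M=1/(1-\kappa-\beta_1)$, Lemma~\ref{lem:wronski}(b) yields
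$$
\sup_{[-t,t]}|v-w|\le n^{M\theta+o(1)}\Delta_n\exp(4Cs^{\rho+\delta}).
$$
The case $t=1$ covers $[-1,1]$. For $1\le t\le T_0$, the product $G(t)\exp(4Cs^{\rho+\delta})$ is bounded, by Lemma~\ref{lem:G}(c) and the choice of $\delta$. Since $G$ is even and $\theta$ is arbitrary, (\ref{eq:claim}) follows.

\medskip\noindent\emph{Recovering $\varphi_n$.} Put $H=\varphi_\mu-\varphi_n$. Then
$$
vH=(\varphi_\mu v-\varphi_nw)+\varphi_n(w-v).
$$
By (\ref{eq:fit}), (\ref{eq:claim}) and $|\varphi_n|\le G+R$, we get $\|vH\|_T\prec n^{-1/2}$. Lemma~\ref{lem:wronski}(a) then gives
\begin{equation}\label{eq:Eprime}
\int_{E'}|H|\prec n^{-1/2}
\end{equation}
for a set $E'\subset[-T,T]$ whose complement in $[-T,T]$ has measure at most $2\varrho_n$.

Let $P$ be the Taylor polynomial of $H$ of degree $N=\lceil e^2A_nT+\log n\rceil$. Then $|H-P|\le2/n$ on $[-T,T]$. By (\ref{eq:An}), $N\le(\log n)^C$ with high probability. Markov's inequality for polynomials states that $\max|P'|\le N^2T^{-1}\max|P|$ on $[-T,T]$. Hence $|P|\ge\frac12\max|P|$ on an interval of length $T/(2N^2)$. For large $n$ at least half of this interval lies in $E'$. From (\ref{eq:Eprime}) we conclude
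\begin{equation}\label{eq:sup}
\sup_{|u|\le T}|\varphi_\mu(u)-\varphi_n(u)|\prec n^{-1/2}.
\end{equation}

\noindent\emph{Inversion.} Let $\tilde F_n$ be defined by (\ref{eq:est}) with $\varphi_n$ in place of $\varphi_\mu$. Use (\ref{eq:sup}), and $|H(u)|\le2A_n|u|$ for $|u|\le1/n$. For every $j\ge0$,
\begin{equation}\label{eq:smoothed}
\|\hat F_n^{(j)}-\tilde F_n^{(j)}\|_\infty\le\int_{-T}^T|u|^{j-1}|H(u)|\,du\prec n^{-1/2}.
\end{equation}
Since $|\tilde F_n'|\le T$, Esseen's smoothing inequality \cite[Chapter V]{Petrov} and Lemma~\ref{lem:G}(a),(b) give
$$
\|\tilde F_n-F_n\|_\infty\le C\int_{T/2\le|u|\le n}\frac{G(u)+R(u)}{|u|}\,du+\frac{CT}n\prec n^{-1/2}.
$$
This proves the first assertion.

\medskip\noindent\emph{Without {\rm(D)}.} This condition was used only for (\ref{eq:claim}). On a fixed interval $[0,s_0]$ we have $G\ge|\varphi_\ve|\ge1/2$. Hence $|\Omega|\le C\Delta_n$ on a closed subset of measure at least $s_0/2$. Apply Lemmas~\ref{lem:remez} and \ref{lem:wronski}(b) as before, with this set, $t=T_0$ and $M=1/(2-2\kappa)$. We obtain
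$$
\sup_{[-T_0,T_0]}|v-w|\prec n^{M\beta_1-1/2}+n^{-M(1-\kappa-\beta_1)}=2n^{-(1-\kappa-\beta_1)/(2-2\kappa)}.
$$
The rest of the proof goes through with this rate. The estimator does not depend on $\beta_1$, which can be taken arbitrarily close to $\beta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exp}}
We derive an expansion in the manner of \cite{HH}, at the level of characteristic functions. Put $\zeta_{i,k}=e^{\ii uc_{i-k}\eta_k}-\varphi_\eta(uc_{i-k})$. In $L^2$ we have the orthogonal decomposition
$$
e^{\ii u\ve_i}=\sum_{S\subset\mathbb Z\text{ finite}}\ \prod_{k\in S}\zeta_{i,k}\prod_{k\notin S}\varphi_\eta(uc_{i-k}).
$$
Note that
$$
\|\zeta_{i,k}\|_2+|1-\varphi_\eta(uc_{i-k})|\le C|uc_{i-k}|,\qquad \|\zeta_{i,k}-\ii uc_{i-k}\eta_k\|_2\le Cu^2c_{i-k}^2 .
$$

The term $S=\{k\}$ differs from $\ii u\varphi_\ve(u)c_{i-k}\eta_k$ by at most $Cu^2c_{i-k}^2$ in $L^2$. By orthogonality, the sum of these differences over $i\le n$ and $k$ has norm at most $Cu^2\sqrt n$.

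The term $S=\{k,l\}$ differs from $-u^2\varphi_\ve(u)c_{i-k}c_{i-l}\eta_k\eta_l$ by at most
$$
C|u|^3|c_{i-k}c_{i-l}|(|c_{i-k}|+|c_{i-l}|).
$$
By the Cauchy--Schwarz inequality, $\sum_{k,l}(\sum_{i=1}^nc_{i-k}^2|c_{i-l}|)^2\le n|c|_2^6$. So the sum of these differences has norm at most $C|u|^3\sqrt n$.

The part with $|S|\ge3$ has covariance at lag $l$ bounded in modulus by
$$
\min\Big(1,\sum_{p\ge3}(Cu^2\gamma_l)^p/p!\Big)\le Cu^6\gamma_l^3 .
$$
Combining these bounds with (\ref{eq:cov}), for every $\delta>0$,
$$
\Big\|\psi_n(u)-\varphi_\ve(u)\Big(1+\ii u\bar\ve-u^2\frac{\ve_{n,2}}n\Big)\Big\|_2\le C(u^2+|u|^3)\,n^\delta(n^{-1/2}+n^{-3\alpha/2}).
$$

Multiply by $e^{-\ii u\bar\ve}$, and use $e^{-\ii x}(1+\ii x)=1+x^2/2+O(|x|^3)$. This adds an error of at most $C|u|^3(|\bar\ve|^3+|\bar\ve\ve_{n,2}|/n)$. With $Q_n=\ve_{n,2}/n-\bar\ve^2/2$ we obtain
$$
\int_{-T}^T|u|^{j-1}\big|\varphi_n(u)-\varphi_\ve(u)(1-u^2Q_n)\big|\,du\prec n^{-1/2}+n^{-3\alpha/2}.
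$$
By Lemma~\ref{lem:G}(b), $\int_{|u|\ge T/2}|u|^{j+1}|\varphi_\ve(u)|\,du=O(1/n)$. The function $\varphi_\ve(u)(1-u^2Q_n)$ is the Fourier--Stieltjes transform of $F_\ve+Q_nf_\ve'$. Fourier inversion now gives the assertion for $\tilde F_n$, and (\ref{eq:smoothed}) transfers it to $\hat F_n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}
In case (b) we may assume $\kappa<1$. Put
$$
s_n=\frac{B_n}{4\sqrt{\log n}},\qquad t_n=\frac{20|c|_2\log n}{B_n},\qquad \Lambda(t)=\sum_k\log(1+c_k^2t^2).
$$
In case (a), $\Lambda(t)=o(t)$ by dominated convergence. In case (b), $\Lambda(t)=O(t^p)$ for every $p>1/\beta$. In both cases $t_n\to\infty$ and
\begin{equation}\label{eq:Lambda}
\Lambda(t_n)=o(\log n).
\end{equation}

\noindent\emph{A prior on $m$.} Divide $[0,1]$ into $n^3$ equal cells. Let $m$ be constant on each cell, with independent $N(0,s_n^2)$ values clipped to $[-B_n/2,B_n/2]$. Except on an event of probability $O(1/n)$, the predictors fall into different cells and none of the values used is clipped. Hence the law of the data is within total variation distance $O(1/n)$ of the law of
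\begin{equation}\label{eq:gauss}
(X_i,\ \ve_i+s_n\xi_i)_{i\le n},
\end{equation}
where the $\xi_i$ are i.i.d.\ standard normal, independent of the predictors and the errors.

\medskip\noindent\emph{Innovation laws.} Let $q$ be the probability density proportional to
$$
\prod_{l\ge1}\Big(\frac{\sin(x/(4l^2))}{x/(4l^2)}\Big)^2 .
$$
Then $q(x)\le C\exp(-c|x|^{1/2})$, and $\varphi_q$ is smooth, nonnegative and supported in $[-1,1]$. Let $n_j=2^{j^2}$ for $j\ge j_0$, with $j_0$ so large that all $t_{n_j}\ge2$. For a zero-one sequence $\omega=(\omega_j)_{j\ge j_0}$ define
$$
q_\omega(x)=\frac14e^{-|x|}+\frac12q(x)\Big(1+\sum_j\omega_j2^{-j}\cos(t_{n_j}x)\Big).
$$
This is a symmetric probability density with characteristic function
$$
\varphi_\omega(u)=\frac1{2(1+u^2)}+\frac12\varphi_q(u)+\sum_j\omega_j2^{-j-2}\big(\varphi_q(u-t_{n_j})+\varphi_q(u+t_{n_j})\big).
$$
All terms are nonnegative, and the variances are bounded uniformly in $\omega$. Thus $\varphi_\omega(u)\ge(1+u^2)^{-C}$, and (N) and (D) hold. Let $F_\omega$ be the corresponding error distribution.

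Fix $j$ and write $n=n_j$, $t=t_n$. Let $\omega,\omega'$ differ only in that $\omega_j=0$ and $\omega_j'=1$.

\medskip\noindent\emph{The error distributions are separated.} We have $\varphi_{\omega'}\ge\varphi_\omega>0$ and $c_0=1$. So the characteristic functions of $F_{\omega'}$ and $F_\omega$ differ at $t$ by at least $2^{-j-2}e^{-C\Lambda(t)}$. On the other hand, by Chebyshev's inequality, this difference is at most
$$
t\int|F_{\omega'}-F_\omega|\le Ct\|F_{\omega'}-F_\omega\|_\infty^{1/2}.
$$
By (\ref{eq:Lambda}) there are numbers $\delta_j=n_j^{-o(1)}$, independent of $\omega$, such that
\begin{equation}\label{eq:sep}
\|F_{\omega'}-F_\omega\|_\infty>2\delta_j .
\end{equation}

\noindent\emph{The data are indistinguishable.} In (\ref{eq:gauss}), change the laws of the innovations from $q_\omega$ to $q_{\omega'}$ one at a time. The variable $\eta_k$ enters through the vector $v_k=(c_{i-k})_{1\le i\le n}$, and $\sum_k|v_k|_2^2=n|c|_2^2$. Suppose $v_k\ne0$ and put $\varsigma=s_n/|v_k|_2$. By rotation invariance of $(\xi_i)$, the total variation cost of changing $\eta_k$ is at most the $L^1$ norm of
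$$
(q_{\omega'}-q_\omega)*N(0,\varsigma^2).
$$
The Fourier transform $H(u)=(\varphi_{\omega'}-\varphi_\omega)(u)e^{-\varsigma^2u^2/2}$ of this function is supported in $t-1\le|u|\le t+1$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the cost is at most
$$
C(\|H\|_{L^2}+\|H'\|_{L^2})\le C(1+\varsigma^2t)e^{-\varsigma^2t^2/8}\le Ce^{-\varsigma^2t^2/10}.
$$
Here $\varsigma^2t^2=25y_k\log n$, where $y_k=|c|_2^2/|v_k|_2^2\ge1$. The cost is therefore at most $Cn^{-2}/y_k$, and the sum over $k$ is $O(1/n)$. Infinitely many changes are allowed. Indeed, the contribution of the innovations with $k<-N$ tends to zero in probability as $N\to\infty$, and after Gaussian smoothing its effect vanishes in total variation.

\medskip\noindent\emph{Conclusion.} Let $\pi_j(\omega)$ be the probability that $\|F^*_{n_j}-F_\omega\|_\infty>\delta_j$, under the innovation density $q_\omega$ and the prior on $m$. By (\ref{eq:sep}) and the total variation bounds,
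$$
\pi_j(\omega)+\pi_j(\omega')\ge1-C/n_j.
$$
Average over fair coin tosses $\omega$. By Fatou's lemma applied to $1-\pi_j$, the mean of $\limsup_j\pi_j(\omega)$ is at least $1/2$. Hence this upper limit is at least $1/2$ for some $\omega$. The supremum over $m$ dominates the prior average, and $\delta_j=n_j^{-o(1)}$. The theorem follows. \hfill$\Box$

\end{document}
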